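# A Critical Tail Index for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro (2017) proved that distance comparisons determine a dense sample from a bounded domain, uniformly and up to a similarity. We determine how far boundedness can be relaxed. Consider $n$ independent points in $\mathbb R^d$, $d\ge2$, with a density comparable to $(1+\|x\|)^{-d-\alpha}$, and measure the largest error relative to the diameter of the sample. If $\alpha<\sqrt2-1$, no estimator is consistent, even with all quadruple comparisons. If $\alpha\ge\sqrt2-1$, every one-to-one embedding that respects the triple comparisons is consistent. We find the exact order of the optimal error for $\alpha\le1$, which is $(\log n)^{-\sqrt2}$ at the critical index, and its exponent for $\alpha>1$. For densities that are only assumed to be bounded below on some ball, a finite moment of order greater than $1/2$ suffices, and $1/2$ cannot be lowered.

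## 1 Introduction

In ordinal embedding, unknown points $x_1,\dots,x_n\in\mathbb R^d$ are to be recovered from the order of their distances. A quadruple comparison reveals whether $\|x_i-x_j\|<\|x_k-x_l\|$, and a triple comparison is the special case $k=i$. Since similarities preserve all comparisons, only the shape of the configuration can be recovered. The problem goes back to Shepard (1962) and Kruskal (1964).

Kleindessner and von Luxburg (2014) proved consistency for quadruple comparisons when the points become dense in a suitable bounded domain. Arias-Castro (2017) extended this to triple comparisons and more general bounded domains. For quadruples, he also bounded the uniform error by a multiple of the Hausdorff distance between sample and domain. Ellenberg and Jain (2019) found the worst-case exponent on an interval. For uniform random points in a cube, they showed that one point can be moved by almost $n^{-2}$ without changing any triple comparison, and their experiments suggest that $n^{-2}$ is the true rate. Coda and Arias-Castro (2026) treat points on a sphere.

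All of these results concern bounded sets. Arias-Castro, Berenfeld and Kane (2023) prove pointwise convergence under weaker assumptions, and remark that boundedness is immaterial there. We ask whether it matters for uniform convergence. The difficulty lies with remote points, which rank the rest of the sample almost as a point at infinity would. Related effects appear in the two-cluster example of Ellenberg and Jain (2019, Example 2), and in the observation of Massimino and Davenport (2021) that tightly concentrated landmarks say little about the norm of a point. We know of no earlier threshold or rate for the uniform error on unbounded samples.

We study densities comparable to $(1+\|x\|)^{-d-\alpha}$ in dimension $d\ge2$, such as the multivariate $t$ density with $\alpha$ degrees of freedom. Our first contribution is a lower bound on the uniform error, relative to the diameter, of every estimator based on quadruple comparisons. It shows that consistency is impossible when $\alpha<\sqrt2-1$.

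Our second contribution is an upper bound for every one-to-one embedding that respects the triple comparisons. It matches the lower bound in order when $\alpha\le1$, and in exponent when $\alpha>1$. Within this family, the uniform consistency theorem of Arias-Castro (2017) therefore extends exactly as far as $\alpha=\sqrt2-1$, endpoint included. The unnormalized error has a second threshold, at the Cauchy index $\alpha=1$.

Our third contribution concerns densities that are bounded below on some ball and have arbitrary tails. A moment of order greater than $1/2$ implies consistency, and an example in a cone shows that no order below $1/2$ does. Consistency in the range $\sqrt2-1\le\alpha<1/2$ is thus a geometric effect. It comes from rare points, at intermediate distances, whose directions are almost orthogonal to that of the point being located.

Section 2 contains the statements and the short proofs, Section 3 the longer proofs, and Section 4 some open questions.

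## 2 Theory

Throughout, $d\ge2$ is fixed, $x_1,\dots,x_n$ are iid with density $f$ on $\mathbb R^d$, and $\Omega_n=\{x_1,\dots,x_n\}$. The open unit ball is $B$. Positive constants $c,C$ may change from line to line. They depend on $d$, on $f$, and on the exponent $\eta$ when there is one. Other dependence is shown by a subscript or stated. Inequalities are meant for $n$ large enough.

An *estimator* is any rule that maps the outcomes of all quadruple comparisons to points $\hat x_1,\dots,\hat x_n\in\mathbb R^d$. It may depend on $f$. We identify its output with the map $\phi:x_i\mapsto\hat x_i$ and define
$$
\operatorname{err}(\phi)=\inf_S\ \max_{x\in\Omega_n}\frac{\|S(\phi(x))-x\|}{\operatorname{diam}(\Omega_n)},
$$
where $S$ ranges over similarities. Arias-Castro (2017) uses $\inf_S\max_x\|\phi(x)-S(x)\|$ for embeddings with bounded range. If $\phi(\Omega_n)$ is scaled to have diameter one, the two losses agree within a factor of two whenever either is below $1/4$.

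A map $\phi$ is *weakly isotonic* if, for all $x,a,b$ in its domain,
$$
\|x-a\|<\|x-b\|\ \Rightarrow\ \|\phi(x)-\phi(a)\|\le\|\phi(x)-\phi(b)\|.
$$
An *exact embedding* is a one-to-one weakly isotonic map $\Omega_n\to\mathbb R^d$. Injectivity is automatic if strict inequalities are preserved. Without it, a single remote outlier would allow all other points to be merged. We write $E_n$ for the supremum of $\operatorname{err}(\phi)$ over all exact embeddings.

### 2.1 A lower bound

For $\alpha>0$, consider the assumption
$$
c\,(1+\|x\|)^{-d-\alpha}\le f(x)\le C\,(1+\|x\|)^{-d-\alpha},\qquad x\in\mathbb R^d. \tag{1}
$$
The diameter of $\Omega_n$ is then of exact order $R:=n^{1/\alpha}$ in probability. Put $\alpha_\star=\sqrt2-1$ and
$$
\gamma_n=\begin{cases}
1, & \alpha<\alpha_\star,\\
(\log n)^{-\sqrt2}, & \alpha=\alpha_\star,\\
n^{-\frac{\alpha^2+2\alpha-1}{\alpha(1+\alpha)}}, & \alpha_\star<\alpha<1,\\
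(n\log n)^{-1}, & \alpha=1,\\
n^{-2+1/\alpha}, & \alpha>1.
\end{cases}
$$

**Theorem 1.** *Assume (1). For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
$$
\limsup_{n\to\infty}\ \sup_\phi\ \mathbb P\big(\operatorname{err}(\phi)\le c_\varepsilon\gamma_n\big)\le\varepsilon,
$$
*where the supremum is over all estimators.*

The proof, in Section 3.2, moves the outermost point along its ray.

*Remark.* Here is a heuristic for the value of $\alpha_\star$. Let $\alpha<1$ and rescale by $1/R$, so that the $k$th largest point has norm about $k^{-1/\alpha}$. The outermost point ranks the others, to first order, by their projections on its direction. Doubling its norm perturbs the $k$th of these values by about $k^{-2/\alpha}$. Projections of size $u$ are about $u^{1+\alpha}$ apart, so the $k$th point passes a smaller one only if its projection is of order $k^{-2/(\alpha(1+\alpha))}$ or less. This has probability about $k^{-(1-\alpha)/(\alpha(1+\alpha))}$, which is summable exactly when $\alpha<\sqrt2-1$.

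### 2.2 A matching upper bound

**Theorem 2.** *Assume (1). If $\alpha\le1$, then $E_n=O_P(\gamma_n)$. If $\alpha>1$, then $E_n=O_P(n^\eta\gamma_n)$ for every $\eta>0$.*

Thus, for $\alpha\le1$, any exact embedding of the triple comparisons attains the best rate available from quadruple comparisons.

**Corollary 1.** *Assume (1).*

*(a) If $\alpha\ge\sqrt2-1$, then $E_n\to0$ in probability. Otherwise, the error of every estimator is bounded away from zero in probability.*

*(b) If $\alpha\ge1$, then $E_n\operatorname{diam}(\Omega_n)\to0$ in probability. Otherwise, $\operatorname{err}(\phi)\operatorname{diam}(\Omega_n)\to\infty$ in probability for every estimator.*

*Proof.* Part (a) is immediate. For (b), note that $\gamma_nR$ diverges if $\alpha<1$, equals $1/\log n$ if $\alpha=1$, and equals $n^{-2+2/\alpha}$ if $\alpha>1$. ∎

We prove Theorem 2 in two stages. The first locates each point from its ranking of the sample points in $B$, and needs no assumption on the tails.

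**Proposition 1.** *Suppose that $f$ is bounded below on $B$ by a positive constant. Fix $\eta\in(0,1)$ and let $\tau=n^{-2+\eta}$. There is $C$ such that, with probability tending to one, every exact embedding $\phi$ satisfies the following after composition with a suitable similarity. For all $y\in\Omega_n$,*
$$
\|\phi(y)-y\|\le C\tau(1+\|y\|)^2\qquad\text{if }\ \tau(1+\|y\|)\le1/C, \tag{2}
$$
$$
\left\|\frac{\phi(y)}{\|\phi(y)\|}-\frac y{\|y\|}\right\|+\left|\frac1{\|\phi(y)\|}-\frac1{\|y\|}\right|\le C\tau\qquad\text{if }\ \|y\|\ge1. \tag{3}
$$

This determines norms only up to about $n^2$, which falls short of $R$ when $\alpha\le1/2$. The second stage, in Section 3.3, uses points at intermediate distances as landmarks for the most remote ones.

### 2.3 Moment conditions

**Theorem 3.** *(a) Suppose that $f$ is bounded below by a positive constant on some ball, and that $\mathbb E\|x_1\|^p<\infty$ for some $p>1/2$. Then $E_n=O_P(n^{-2+1/p+\eta})$ for every $\eta>0$. In particular, $E_n\to0$ in probability.*

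*(b) Let $U$ be a nonempty open cone with apex $0$ such that $\langle a,b\rangle\ge\frac12\|a\|\|b\|$ for all $a,b\in U$. Suppose that $f$ satisfies (1) on $U$, with $\alpha<1/2$, and vanishes elsewhere. Then the conclusion of Theorem 1 holds with $\gamma_n$ replaced by $1$.*

The density in (b) has all moments of order less than $\alpha$. Hence the number $1/2$ in (a) cannot be lowered, even for convex domains.

*Proof of Theorem 3(a), and of Theorem 2 for $\alpha>1$.* After a change of coordinates, the ball is $B$. Let $t_n=\max_i\|x_i\|$. With probability tending to one, $\Omega_n$ contains two points of $B$ at distance at least one, so that
$$
\operatorname{diam}(\Omega_n)\ge\max(1,t_n-1)\ge(1+t_n)/3. \tag{4}
$$
We have $t_n=O_P(n^{1/p})$ in the first case and $t_n=O_P(n^{1/\alpha})$ in the second. We may take $\eta$ small enough that $\tau t_n\to0$ in probability. Then (2) and (4) give $E_n\le C\tau(1+t_n)$ with probability tending to one. ∎

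## 3 More proofs

### 3.1 Auxiliary results

We use two standard couplings, obtained by stopping an iid sequence at a Poisson time. Except with probability $e^{-cn}$, the sample is contained in a Poisson process of intensity $2nf$. With the same exception, $n-1$ sample points contain a Poisson process of intensity $nf/2$.

For $y=t\theta$, with $t>0$ and $\|\theta\|=1$, define the *score* of a point $a$ by
$$
\ell_y(a)=\frac{\|y-a\|^2-t^2}{2t}=\frac{\|a\|^2}{2t}-\langle\theta,a\rangle .
$$
Ranking by distance from $y$ is the same as ranking by score. Let $A_s=\{a:s\le\|a\|<2s\}$ and $\mathcal D=\{1,2,4,\dots\}$. Both bounds are governed by
$$
H(\Delta,s)=n s^{-1-\alpha}\min\big\{n\Delta s^2,\ (n\Delta s^2)^{1/(1+\alpha)}\big\},
$$
which measures how many points of $A_s$ can detect a change of size $\Delta$ in $1/t$. Put $\Delta_n=\gamma_n/R$ and $s_n=(n\Delta_n)^{-1/2}$. Define
$$
\mathcal D_n=\mathcal D\cap[s_n,n^{0.01}s_n]\ \text{ if }\alpha_\star\le\alpha<1,\qquad
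\mathcal D_n=\mathcal D\cap[n^{0.1},n^{0.4}]\ \text{ if }\alpha=1 .
$$

**Lemma 1.** *(a) For $\alpha>0$, $M\ge1$ and $0<\mu\le1$,*
$$
\sum_{s\in\mathcal D,\ s\le MR}H(\mu\Delta_n,s)\le C_M\,\mu^{1/(1+\alpha)}.
$$

*(b) For $\alpha_\star\le\alpha\le1$ and $\mu\ge1$, we have $\sum_{s\in\mathcal D_n}H(\mu\Delta_n,s)\ge c\sqrt\mu$. Moreover, $\mathcal D_n\subset[n^{0.1},n^{0.72}]$.*

*Proof.* The ratio $H(\mu\Delta,s)/H(\Delta,s)$ lies between $\mu$ and $\mu^{1/(1+\alpha)}$, so it suffices to treat $\mu=1$. Since $n=R^\alpha$, we have $H(\Delta_n,s)=\min\{H_1(s),H_2(s)\}$, where
$$
H_1(s)=n^2\Delta_n s^{1-\alpha},\qquad H_2(s)=\gamma_n^{1/(1+\alpha)}(s/R)^\nu,\qquad \nu=\frac{2-(1+\alpha)^2}{1+\alpha}.
$$
The minimum is $H_1$ for $s\le s_n$ and $H_2$ for $s\ge s_n$.

- If $\alpha<\alpha_\star$, then $\nu>0$ and $H_2(s)=(s/R)^\nu$.
- If $\alpha=\alpha_\star$, then $H_2\equiv1/\log n$ and $s_n=(n\log n)^{1/\sqrt2}$. Both sums have order $\log n$ terms.
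- If $\alpha_\star<\alpha<1$, then $s_n=n^{1/(1+\alpha)}$ and $H(\Delta_n,s_n)=1$. The terms decay geometrically on both sides of $s_n$.
- If $\alpha=1$, then $H_1\equiv1/\log n$ and $s_n=\sqrt{n\log n}$. The terms decay geometrically beyond $s_n$.
- If $\alpha>1$, then $H_1(s)=s^{1-\alpha}$.

The claims follow in each case. ∎

### 3.2 Proofs of Theorem 1 and Theorem 3(b)

Moving a point $y$ can affect two kinds of comparisons: those between two distances from $y$, and those between a distance from $y$ and a distance not involving $y$. We treat them in turn, under (1).

**Lemma 2.** *Let $M\ge1$, $0<\mu\le1$ and $R/M\le\|y\|\le MR$. Draw $n-1$ independent points from $f$. The probability that two of them, both of norm at most $\|y\|$, are equidistant from some point of the segment $[y,(1+\mu\gamma_n)y]$ is at most $C_M\,\mu^{1/(1+\alpha)}$.*

*Proof.* Write $y=t\theta$. In this proof we discard all points of norm greater than $t$, and we add $B$ to the shell $A_1$. Let $s\in\mathcal D$ with $s\le t$. Scores in $A_s$ have absolute value at most $3s$.

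For an interval $I$, the set of points of $A_s$ with score in $I$ has volume at most $Cs^{d-1}|I|$. Indeed, if $s\le t/4$, the derivative of $\ell_y$ in direction $\theta$ is at most $-1/2$ on the ball of radius $2s$. If $s>t/4$, the set lies in a spherical shell about $y$, of outer radius at most $2t$, whose squared radii differ by at most $2t|I|$. Such a shell has volume at most $Ct^{d-1}|I|$. Therefore
$$
\mathbb P\big(x_1\in A_s,\ \ell_y(x_1)\in du\big)\le Cs^{-1-\alpha}\mathbf 1\{|u|\le3s\}\,du .
$$
Summing over $s$, the scores have density at most $C(1+|u|)^{-1-\alpha}$.

Suppose that $a\in A_s$ and $b$, with $\|b\|\le\|a\|$, are equidistant from a point $t'\theta$ of the segment. Then
$$
|\ell_y(a)-\ell_y(b)|=\frac{\|a\|^2-\|b\|^2}2\Big(\frac1t-\frac1{t'}\Big)\le w_s:=2M\mu\Delta_ns^2 .
$$
Take a union bound over $a$ and then, given $a$, over $b$. The probability that such a pair exists is at most $Cns^{-1-\alpha}J(w_s)$, where
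$$
J(w)=\int_{\mathbb R}\min\Big\{1,\ n\int_{u-w}^{u+w}(1+|v|)^{-1-\alpha}\,dv\Big\}\,du .
$$
Fubini's theorem gives $J(w)\le Cnw$. Next, let $u_0=(nw_s)^{1/(1+\alpha)}$. Since $w_s\le C_Mn^{1/\alpha}$, we have $w_s\le C_Mu_0$. Splitting the integral at $|u|=u_0+2w_s$ gives
$$
J(w_s)\le2(u_0+2w_s)+Cnw_su_0^{-\alpha}\le C_Mu_0 .
$$
So the shell $A_s$ contributes at most $C_MH(\mu\Delta_n,s)$, and Lemma 1(a) completes the proof. ∎

**Lemma 3.** *For $M\ge1$ and $\varepsilon>0$ there is $\kappa>0$ such that, with probability at least $1-\varepsilon-o(1)$, every $y\in\Omega_n$ with $\|y\|\ge R/M$ satisfies*
$$
\big|\,\|y-a\|-\|b-b'\|\,\big|\ge\kappa R\qquad\text{for all }a,b,b'\in\Omega_n\setminus\{y\}.
$$

*Proof.* By coupling, $\Omega_n/R$ is contained, with probability tending to one, in a Poisson process $\Pi$ of intensity $C\|x\|^{-d-\alpha}$. The law of $\Pi$ does not depend on $n$, and $\Pi$ has finitely many points outside each neighborhood of $0$. Hence, for $y\in\Pi$, the set $\Pi_y=(\Pi\cup\{0\})\setminus\{y\}$ is countable and compact.

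The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
$$
\mathbb E\sum_{y\in\Pi}g(y,\Pi\setminus\{y\})=\int\mathbb E\,g(y,\Pi)\,\Lambda(dy)
$$
for measurable $g\ge0$, where $\Lambda$ is the intensity measure. A countable union of spheres is Lebesgue null. So almost surely $\|y-a\|\ne\|b-b'\|$ for all $y\in\Pi$ and all $a,b,b'\in\Pi_y$.

By compactness, each $y\in\Pi$ has a positive smallest discrepancy. The minimum over the finitely many $y$ with $\|y\|\ge1/M$ is a positive random variable, and we take $\kappa$ below its $\varepsilon$-quantile. ∎

We now prove Theorem 1. Fix $\varepsilon>0$.

**A set of flexible configurations.** Choose $M$ so large that, with probability at least $1-\varepsilon-o(1)$:

- all sample points have norm at most $MR$;
- at least two have norm at least $R/M$;
- at least one has norm at most $R/(2M)$.

Let $G\subset(\mathbb R^d)^n$ be the set of configurations with distinct norms that have these three properties, and whose comparisons do not change when the outermost point is multiplied by any factor in $[1,1+\mu\gamma_n]$.

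Such a multiplication moves the point by at most $\mu MR$. So Lemma 3 handles comparisons of the second kind once $\mu<\kappa/M$. For the first kind, we apply Lemma 2 conditionally on each sample point, and use $n\mathbb P(\|x_1\|\ge R/M)\le CM^\alpha$. For a sufficiently small fixed $\mu\in(0,1]$, we obtain $\mathbb P(G)\ge1-3\varepsilon-o(1)$.

**No similarity absorbs the move.** Suppose that $\mathbf x,\mathbf x'\in G$ differ only in their outermost points, $y$ and $y'=(1+\lambda)y$, with $\lambda>0$. Suppose also that one output has error at most $e<1/2$ for both.

An error of at most $e$ changes each ratio of a distance to the diameter by at most $4e$. So these ratios differ by at most $8e$ between $\mathbf x$ and $\mathbf x'$. Let $z$ be the second outermost point, and let $o$ be a point of norm at most $R/(2M)$. Let $q_1,q_2$ be the ratios for the pairs $(y,o)$ and $(z,o)$ in $\mathbf x$, and let $q_1',q_2'$ be the corresponding ratios in $\mathbf x'$. Since $\|y'-o\|-\|y-o\|\ge\lambda\|y\|/2$,
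$$
16e\ge q_1'q_2-q_1q_2'=\frac{\|z-o\|\,(\|y'-o\|-\|y-o\|)}{\operatorname{diam}(\mathbf x)\operatorname{diam}(\mathbf x')}\ge\frac\lambda{16M^4}. \tag{5}
$$

**Conclusion.** Fix an estimator and an integer $k\ge1$. Let $F$ be the set of configurations in $G$ on which its error is at most $\mu\gamma_n/(600kM^4)$. For $1\le j\le k$, let $T_j$ multiply the outermost point by $1+j\mu\gamma_n/k$.

The sets $T_jF$ are disjoint. Indeed, if $T_i\mathbf x=T_j\mathbf x'$ with $i\ne j$ and $\mathbf x,\mathbf x'\in F$, then $\mathbf x$ and $\mathbf x'$ have the same comparisons, and hence the same output. Their outermost points differ by a factor of at least $1+\mu\gamma_n/(2k)$, which contradicts (5).

Each $T_j$ is one-to-one and piecewise linear, with Jacobian at least one. Also, $f(\beta x)\ge cf(x)$ for $1\le\beta\le2$. Hence $\mathbb P(T_jF)\ge c\,\mathbb P(F)$, and disjointness gives $\mathbb P(F)\le1/(ck)$. For $k\ge1/(c\varepsilon)$, the estimator therefore attains the stated accuracy with probability at most $4\varepsilon+o(1)$. This bound is uniform over estimators. ∎

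*Proof of Theorem 3(b).* Take $\gamma_n=1$ and $\Delta_n=1/R$. Apart from Lemma 2, the argument above used only the upper bound in (1), the estimate $\mathbb P(\|x_1\|>t)\asymp t^{-\alpha}$, and the inequality $f(\beta x)\ge cf(x)$. All three still hold. It remains to redo the final summation in Lemma 2, for $y\in U$ and $\mu\le1/(4M^2)$.

If $s\le t/4$ and $a\in A_s\cap U$, then $\ell_y(a)\le-\|a\|/4$. So $1+|\ell_y(a)|\ge s/4$, while $w_s\le s/8$. The density of scores within $w_s$ of $\ell_y(a)$ is thus at most $Cs^{-1-\alpha}$, and the shell contributes at most
$$
Cns^{-\alpha}\cdot nw_ss^{-1-\alpha}\le C_M\,\mu\,(s/R)^{1-2\alpha}.
$$
Since $\alpha<1/2$, these terms sum to at most $C_M\mu$. The two shells with $t/4<s\le t$ each contribute at most $C_MH(\mu/R,s)\le C_M\mu^{1/(1+\alpha)}$, as before. ∎

### 3.3 Proof of Theorem 2

Since $E_n\le1$ always, only the range $\alpha_\star\le\alpha\le1$ remains. There $\gamma_n\to0$ and $\gamma_n\ge1/(n\log n)$. We first show that pairs like those excluded in Lemma 2 do occur when $\mu$ is large.

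**Lemma 4.** *Let $\|y\|\ge n^{0.9}$, $1\le\mu\le(\log n)^4$ and $\sigma\in\{-1,1\}$. Draw $n-1$ independent points from $f$. Except with probability $Ce^{-c\sqrt\mu}$, they include $a\in A_s$, for some $s\in\mathcal D_n$, and $b$ with $1\le\|b\|\le2n^{0.02}$, such that*
$$
0<\sigma\big(\ell_y(b)-\ell_y(a)\big)\le\mu\Delta_ns^2. \tag{6}
$$

*Proof.* We may work with a Poisson process of intensity $nf/2$. Write $y=t\theta$.

For any real $s\in[1,n^{0.72}]$, the scores of the points in $A_s$ form a Poisson process with intensity at least $cns^{-1-\alpha}$ on $[-s/2,s/2]$. To see this, fix $a_\perp\perp\theta$ with $s\le\|a_\perp\|\le3s/2$. The segment $\{a_\perp+u\theta:|u|\le s\}$ lies in $A_s$. Along it, the score is $-u+o(s)$ and has derivative $-1+o(1)$. Integrating over $a_\perp$, which ranges over a set of $(d-1)$-dimensional volume $cs^{d-1}$, proves the claim.

For $s\in\mathcal D_n$, put
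$$
w_s=\mu\Delta_ns^2,\qquad r_s=\max\{1,(nw_s)^{1/(1+\alpha)}\}.
$$
Since $nw_s=\mu(s/s_n)^2\le n^{0.02}(\log n)^4$, we have $r_s\le n^{0.02}$ and $w_s\le1$.

Divide $[-r_s/2,r_s/2]$ into $\lfloor nr_s^{-\alpha}\rfloor$ equal intervals. Each has length at least $r_s^{1+\alpha}/n\ge w_s$. Independently, each contains the score of a point of $A_{r_s}$ with probability at least $c$. Apply Chernoff's bound to every second interval. Except with probability $e^{-\sqrt n}$, we obtain, for every $s\in\mathcal D_n$, at least $cnr_s^{-\alpha}$ points $b\in A_{r_s}$ whose scores lie in $[-r_s/2,r_s/2]$ and are $w_s$-separated.

Now condition on the process in the ball of radius $2n^{0.02}$, and assume that these points exist. The shells $A_s$, $s\in\mathcal D_n$, are disjoint from this ball and from each other. For each $s$, the scores $\ell_y(a)$ that satisfy (6) with one of the selected points $b$ form a subset of $[-s/2,s/2]$ of length at least $cnr_s^{-\alpha}w_s$. So the number of suitable points $a$ is Poisson, with mean at least
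$$
c\sum_{s\in\mathcal D_n}ns^{-1-\alpha}\cdot nr_s^{-\alpha}w_s=c\sum_{s\in\mathcal D_n}H(\mu\Delta_n,s).
$$
By Lemma 1(b), this is at least $c\sqrt\mu$. ∎

**All remote points at once.** Fix $M\ge1$. For $n^{0.9}\le t\le MR$, let
$$
\mu(t)=\min\{M^2R/t,\ (\log n)^4\}.
$$
Apply Lemma 4 conditionally on each sample point $y$ with norm in this range, with $\mu=\mu(\|y\|)$ and with both signs. Group the points according to whether $2^{-j-1}MR<\|y\|\le2^{-j}MR$. The probability of any failure is at most
$$
Cne^{-c(\log n)^2}+C\sum_{j\ge0}(2^j/M)^\alpha e^{-c\sqrt{2^jM}} .
$$
The probability that some norm exceeds $MR$ is at most $CM^{-\alpha}$. Both bounds tend to zero as $n\to\infty$ and then $M\to\infty$.

We exclude these events, and we assume the conclusion of Proposition 1 with $\tau=n^{-1.99}$. Let $\phi$ be any exact embedding, normalized as in that proposition.

**Locating a remote point.** Let $y=t\theta\in\Omega_n$ with $t\ge n^{0.9}$. Write $y'=\phi(y)=t'\theta'$ and $h=1/t'-1/t$. By (3), $\|\theta'-\theta\|\le C\tau$.

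Fix $\sigma$, take $s,a,b$ as in Lemma 4, and let $z\in\{a,b\}$. By (3), $\|\phi(z)\|=\|z\|(1+O(\tau s))$, and the directions of $\phi(z)$ and $z$ differ by $O(\tau)$. Hence
$$
\langle\theta',\phi(z)\rangle=\langle\theta,z\rangle+O\big(\tau s(1+|\langle\theta,z\rangle|)\big),\qquad
\frac{\|\phi(z)\|^2}{2t}=\frac{\|z\|^2}{2t}+O(\tau s^3/t).
$$
Both $a$ and $b$ have score $O(n^{0.02})$, so $|\langle\theta,z\rangle|\le Cn^{0.02}+2s^2/t$. This near orthogonality is what makes the radial error in $\phi(a)$ harmless. We obtain
$$
\ell_{y'}(\phi(z))=\ell_y(z)+\tfrac12h\|\phi(z)\|^2+O\big(\tau sn^{0.02}+\tau s^3/t\big).
$$

By (6) and weak isotonicity, $\sigma\big(\ell_{y'}(\phi(b))-\ell_{y'}(\phi(a))\big)\ge0$. Since $\|\phi(a)\|^2-\|\phi(b)\|^2\ge s^2/2$, it follows that
$$
\sigma h\le C\Big(\mu(t)\Delta_n+\frac{\tau n^{0.02}}s+\frac{\tau s}t\Big).
$$
The middle term is at most $\Delta_n$. For $\alpha<1$, this holds because $s\ge s_n$, $\Delta_n=1/(ns_n^2)$ and $s_n\le n^{0.97}$. For $\alpha=1$, the term is at most $n^{-2.07}$, while $\Delta_n=1/(n^2\log n)$. For the other two terms, we have $\mu(t)\Delta_n\le M^2\gamma_n/t$ and $\tau s\le n^{-1.27}\le\gamma_n$.

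Using both signs gives $|h|\le CM^2\gamma_n/t$, that is, $|t/t'-1|\le CM^2\gamma_n$. Together with the bound on $\theta'$, this yields $\|\phi(y)-y\|\le CM^2\gamma_n\|y\|$.

**Conclusion.** For $\|y\|<n^{0.9}$, inequality (2) gives $\|\phi(y)-y\|\le Cn^{-1.09}(1+\|y\|)$. Therefore
$$
\|\phi(y)-y\|\le CM^2\gamma_n(1+\|y\|)\qquad\text{for all }y\in\Omega_n,
$$
and (4) yields $E_n\le CM^2\gamma_n$. ∎

### 3.4 More auxiliary results

Proposition 1 requires the sample points in $B$ to be located far more precisely than the published rates guarantee. We prove the necessary estimate here. Its exponent is the one suggested by Ellenberg and Jain (2019). We use two known results.

**Consistency on a ball** (Arias-Castro, 2017, Theorem 2). Let $(y_k)$ be a dense sequence in $B$. Let $\phi_k$ be weakly isotonic on $\{y_1,\dots,y_k\}$, with values in a fixed bounded subset of $\mathbb R^d$. Then there are similarities $S_k$ such that $\max_{i\le k}\|\phi_k(y_i)-S_k(y_i)\|\to0$.

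**Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.6). Let $Y_k$ be finitely many independent centered $m\times m$ matrices with operator norm at most $L$. Suppose that $\sum\mathbb EY_kY_k^\top$ and $\sum\mathbb EY_k^\top Y_k$ have norm at most $V$. Then, for $u\ge0$,
$$
\mathbb P\Big(\Big\|\sum Y_k\Big\|\ge u\Big)\le2m\exp\Big(-\frac{u^2/2}{V+Lu/3}\Big).
$$

Take three independent iid sequences, uniform on $B$. Their first $m$ terms form three *groups*, whose union is $\Gamma_m$. In this subsection, $\eta\in(0,1)$ and $\tau=m^{-2+\eta}$.

Assign the letters $x,a,b$ to the three groups, in any order. For $\sigma=\pm1$, call $(x,a,b)$ a *$\sigma$-tie* if
$$
0<\sigma q(x,a,b)\le\tau,\qquad q(x,a,b):=\|x-b\|^2-\|x-a\|^2 .
$$
A *weight* is a continuous function $\omega(x,a,b)$ on $\bar B\times\mathbb R^d\times\mathbb R^d$ whose support is a compact subset of $\{a,b\in B,\ a\ne b\}$. Constants may depend on the weight. Define an $m\times m$ matrix and a continuous kernel by
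$$
W(x,a)=m^{-\eta}\sum_b\omega(x,a,b)\,\mathbf 1\{(x,a,b)\text{ is a $\sigma$-tie}\},
$$
$$
K_\omega(x,a)=\frac{\|x-a\|^{d-2}}{2\operatorname{Vol}(B)}\int_{\mathbb S^{d-1}}\omega\big(x,a,x+\|x-a\|\theta\big)\,d\theta .
$$
The kernel does not depend on $\sigma$. For vector or matrix weights, it is defined entrywise.

**Lemma 5.** *Fix a weight, a sign and an assignment of letters. Almost surely,*
$$
W(x,a)=\frac{K_\omega(x,a)+o(1)}m+N(x,a),
$$
*uniformly over the entries, where $\|N\|_{2\to2}=O(m^{-\eta/3})$, $\|N\|_{\infty\to\infty}=O(1)$, and $\|Ng\|_\infty\to0$ for every continuous function $g$ on $\bar B$.*

*Proof.* Write $W=m^{-\eta}\sum_bZ_b$. Let $\mathbb E'$ denote expectation given the groups of $x$ and $a$, and set $N=W-\mathbb E'W$. Polar coordinates about $x$ and uniform continuity give $\mathbb E'Z_b(x,a)=\tau(K_\omega(x,a)+o(1))$ uniformly. This identifies $\mathbb E'W$.

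We claim that, for a large constant $J$ and except with probability $O(m^{-2})$, every row and column of $Z_b$ has at most $J$ nonzero entries, for all $b\in B$.

Take a $\tau$-net of $B$ of size $O(\tau^{-d})$, and let $b_0$ be a net point within $\tau$ of $b$. If $Z_b(x,a)\ne0$, then $|q(x,a,b_0)|\le5\tau$ and $\|a-b_0\|\ge c$. Given $x$, this confines $a$ to a shell of volume $O(\tau)$. Given $a$, it confines $x$ to a slab of width $O(\tau)$. So the claim fails with probability at most $Cm\tau^{-d}(Cm\tau)^J$. Since $m\tau=m^{\eta-1}$, this is $O(m^{-2})$ for large $J$.

The event in the claim depends only on the groups of $x$ and $a$. On this event, $\|Z_b\|\le C$, and the absolute row sums of $\mathbb E'Z_bZ_b^\top$ are at most
$$
J\|\omega\|_\infty\max_x\sum_a\mathbb E'|Z_b(x,a)|\le Cm\tau .
$$
The same bound holds for $\mathbb E'Z_b^\top Z_b$. Centering only decreases these matrices in the semidefinite order. The matrix Bernstein inequality therefore applies with $L=C$ and $V=Cm^2\tau=Cm^\eta$. It gives $\|N\|_{2\to2}\le m^{-\eta/3}$, except with probability $2m\exp(-cm^{\eta/3})$.

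Each row sum of $Z_b$ is bounded by $C$ and has conditional second moment at most $Cm\tau$. So the scalar Bernstein inequality gives $\max_x|\sum_aN(x,a)|\le m^{-\eta/3}$, with a similar failure probability. By the Borel–Cantelli lemma, both bounds hold eventually, almost surely.

Applying the row-sum bound to $|\omega|$ shows that $W$, and hence $N$, has bounded absolute row sums. Applying it to $\omega(x,a,b)g(a)$ for each monomial $g$ shows that $\|Ng\|_\infty\to0$ for polynomials. Uniform approximation extends this to all continuous $g$. ∎

**Lemma 6.** *Let $z:B\to\mathbb R^d$ be continuous. Suppose that, for all $x,a,b\in B$ with $\|a-x\|=\|b-x\|$,*
$$
\langle z(a)-z(x),a-x\rangle=\langle z(b)-z(x),b-x\rangle .
$$
*Then $z(x)=(\beta I+A)x+z_0$, with $\beta\in\mathbb R$ and $A$ skew-symmetric.*

*Proof.* The hypothesis is linear and translation invariant, and the conclusion is preserved under limits. So we may mollify, and assume that $z$ is smooth on a smaller ball. For a unit vector $e$, let $g_e(x)=\langle Dz(x)e,e\rangle$. The quantity
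$$
\langle z(x+re)-z(x),re\rangle=r^2g_e(x)+\tfrac12r^3\partial_eg_e(x)+o(r^3)
$$
does not depend on $e$. Hence $g_e(x)=\beta(x)$, and $\partial_e\beta(x)$ does not depend on $e$. Being odd in $e$, this derivative vanishes.

Thus the symmetric part of $Dz$ is the constant $\beta I$. The tensor $\partial_i\partial_jz_k$ is then symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so it is zero. ∎

For a map $\phi$ on $\Gamma_m$, let $\delta(\phi)=\inf_S\max_{y\in\Gamma_m}\|S(\phi(y))-y\|$.

**Lemma 7.** *Almost surely, $\sup_\phi\delta(\phi)=O(m^{-2+\eta})$, where the supremum is over all one-to-one weakly isotonic maps $\Gamma_m\to\mathbb R^d$.*

*Proof.* We use a blow-up argument, of the kind that is standard in regularity theory. Fix a realization for which the empirical measure of each group converges weakly to the uniform law, and for which Lemma 5 holds for the countably many weights used below.

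Suppose that $\delta(\phi_m)/\tau\to\infty$ along a subsequence. Translate and scale so that $\phi_m(\Gamma_m)$ contains $0$ and has diameter one. Consistency on a ball gives approximating similarities whose ratios tend to $1/2$, so $\delta(\phi_m)\to0$. After composing with a similarity, we can write
$$
\phi_m(y)=y+\delta v(y),\qquad \max_{\Gamma_m}\|v\|=1,\qquad \delta(\phi_m)\le\delta\le2\delta(\phi_m),
$$
where $\delta$ and $v$ depend on $m$. Expanding the squared distances in the definition of weak isotonicity shows that every $\sigma$-tie satisfies
$$
\sigma\Big[\langle v(x),b-a\rangle+\langle v(a),a-x\rangle-\langle v(b),b-x\rangle\Big]\le\frac\tau{2\delta}+2\delta=o(1). \tag{7}
$$

**Averaging.** Let $\omega\ge0$ be a weight. Multiply (7) by $m^{-\eta}\omega$ and sum over the $\sigma$-ties with a given $x$. Apply Lemma 5 to each of the three terms, exchanging the letters $a$ and $b$ for the last one. The main terms do not depend on $\sigma$, so the two signs together give
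$$
\big|\langle v(x),k_\omega(x)\rangle+\zeta_{\omega,m}(x)\big|\le o(1)+(Tv)(x), \tag{8}
$$
uniformly in $x$. The terms are as follows.

- The vector $k_\omega(x)$ equals $\operatorname{Vol}(B)^{-1}\int_BK_{(b-a)\omega}(x,a)\,da$.
- The function $\zeta_{\omega,m}(x)$ equals $m^{-1}\sum_a\langle K_{(a-x)\omega}(x,a),v(a)\rangle$, minus the analogous sum over $b$. These functions are uniformly bounded and equicontinuous on $\bar B$.
- We write $(Tv)(x)$ for a constant times a finite sum of terms $|(Nv_j)(x)|$. Here $N$ is a matrix from Lemma 5, and $v_j$ is a coordinate of $v$ restricted to one group.

Choose a weight $\chi(a,b)\ge0$ that is positive whenever $b=-a$ and $\|a\|=1/2$. Apply (8) to $\chi$ and to the nonnegative weights $\omega_j=(2+(b-a)_j)\chi$, for $1\le j\le d$. The vectors $k_{\omega_j}-2k_\chi$ are the columns of
$$
Q(x)=\operatorname{Vol}(B)^{-1}\int_BK_{(b-a)(b-a)^\top\chi}(x,a)\,da .
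$$
This matrix is positive definite for each $x\in\bar B$. Indeed, choose $a_0\perp x$ with $\|a_0\|=1/2$. For all $a$ near $a_0$, the function $\chi(a,\cdot)$ is positive on a cap of the sphere centered at $x$ and passing through $a$, and no hyperplane contains such a cap.

Thus $Q^{-1}$ is continuous on $\bar B$, and we can solve (8) for $v(x)$. By the Arzelà–Ascoli theorem, along a further subsequence there are continuous maps $z^1,z^2,z^3$ on $\bar B$ such that $\|v(x)-z^i(x)\|\le o(1)+(Tv)(x)$ on group $i$.

**Uniform convergence.** Put $w=v-z^i$ on group $i$. By the last assertion of Lemma 5,
$$
\|w(x)\|\le o(1)+(Tw)(x)\qquad\text{for all }x\in\Gamma_m .
$$
The operator $T$ is subadditive. It has norm $O(1)$ on $\ell^\infty$ and $O(m^{-\eta/3})$ on $\ell^2$.

Given a decomposition $w=w'+w''$, we therefore have $\|w(x)\|\le o(1)+C\|w'\|_\infty+(Tw'')(x)$. Truncating $w$ produces a new decomposition with
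$$
\|w'_{\rm new}\|_\infty\le o(1)+C\|w'\|_\infty,\qquad \|w''_{\rm new}\|_2\le Cm^{-\eta/3}\|w''\|_2 .
$$
Start from $w'=0$ and $\|w''\|_2=O(\sqrt m)$, and repeat this step $\lceil2/\eta\rceil$ times. Both parts then tend to zero, so $\|w\|_\infty\to0$.

**The limit.** Let $x,a,b\in B$ satisfy $a\ne b$ and $\|a-x\|=\|b-x\|$. From a fixed countable family, take a nonnegative weight that is positive at $(x,a,b)$ and has arbitrarily small support. By Lemma 5, the sums of the rows of $W$ indexed by points near $x$ are bounded away from zero. So, for large $m$, the support contains $\sigma$-ties of both signs. Passing to the limit in (7) gives
$$
\langle z^j(a)-z^i(x),a-x\rangle=\langle z^k(b)-z^i(x),b-x\rangle
$$
for every ordering $(i,j,k)$ of the groups.

Letting $b\to a$ along the sphere centered at $x$ gives $\langle z^j(a)-z^k(a),a-x\rangle=0$ for all $x\in B$. So the three maps coincide. By Lemma 6, they equal $y\mapsto(\beta I+A)y+z_0$.

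The map $S(y)=e^{-\delta(\beta I+A)}y-\delta z_0$ is a similarity, and $S(\phi_m(y))=y+o(\delta)$ uniformly on $\Gamma_m$. This contradicts $\delta\le2\delta(\phi_m)$. ∎

### 3.5 Proof of Proposition 1

The density $f$ is a mixture with a component that is uniform on $B$. So we may assume that, with probability tending to one, $\Omega_n\supset\Gamma_m$ for $m=\lfloor cn\rfloor$. Return to $\tau=n^{-2+\eta}$, and apply Lemma 7 with $\eta/2$. With probability tending to one, every exact embedding can be normalized so that $\|\phi(a)-a\|\le\tau$ on $\Gamma_m$.

We now use the classical lifting to a paraboloid, followed by an occupancy argument. Bodini (2026) combines the same two tools to bound ranking cells when the landmarks are known. Put
$$
\bar a=(\|a\|^2/2,\,-a),\qquad \xi(y)=\frac{(1,y)}{\sqrt{1+\|y\|^2}} .
$$
Then $\langle\xi(y),\bar b-\bar a\rangle$ has the sign of $\|y-b\|-\|y-a\|$.

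**Near ties in every direction.** We claim that, with probability tending to one, for every orthonormal pair $(\xi,e)$ in $\mathbb R^{d+1}$ there are $a,b\in\Gamma_m$ with
$$
0<\langle\xi,\bar b-\bar a\rangle\le\tau,\qquad \langle e,\bar b-\bar a\rangle\le-c. \tag{9}
$$

Fix $(\xi,e)$, and take a regular level set of $a\mapsto\langle\xi,\bar a\rangle$ that meets $B$. It is a sphere or a hyperplane. An open piece of it determines its equation up to a factor, so $\langle e,\bar a\rangle$ is not constant on its intersection with $B$.

Choose two points of this intersection at which $\langle e,\bar a\rangle$ differs. There are disjoint balls $V,V'\subset B$ around them, and an interval $I$, such that the following hold for all $(\tilde\xi,\tilde e)$ near $(\xi,e)$:

- we have $\langle\tilde e,\bar b-\bar a\rangle\le-c$ for all $(a,b)\in V\times V'$;
- the images of Lebesgue measure on $V$ and on $V'$ under $a\mapsto\langle\tilde\xi,\bar a\rangle$ have densities at least $c$ on $I$.

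Finitely many such neighborhoods cover all orthonormal pairs, so it suffices to treat one.

Fix $\tilde\xi$. Choose in $I$ at least $c/\tau$ disjoint blocks, each made of three consecutive intervals of length $\tau/4$. Consider a Poisson process of intensity $cn$ on $B$. Independently, and with probability at least $c(n\tau)^2$, each block has a point of $V$ mapped to its first interval and a point of $V'$ mapped to its third.

By coupling, except with probability $Ce^{-cn^\eta}$, the set $\Gamma_m$ contains $a\in V$ and $b\in V'$ with $\langle\tilde\xi,\bar b-\bar a\rangle\in[\tau/4,3\tau/4]$. Since $\|\bar b-\bar a\|\le3$, a union bound over a $(\tau/20)$-net of vectors $\tilde\xi$ proves (9).

In addition, $\Gamma_m$ becomes dense in $B$, and the lift of $B$ lies in no hyperplane. So, with probability tending to one, every unit vector $\xi$ also admits $a,b\in\Gamma_m$ with
$$
\langle\xi,\bar b-\bar a\rangle\ge c. \tag{10}
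$$

**Conclusion.** Let $y\in\Omega_n$ and $\xi=\xi(y)$. Write $\xi(\phi(y))=\xi\cos\psi+e\sin\psi$, with $(\xi,e)$ orthonormal and $0\le\psi\le\pi$.

If $a,b\in\Gamma_m$ satisfy $\langle\xi,\bar b-\bar a\rangle>0$, then weak isotonicity and the normalization give $\langle\xi(\phi(y)),\bar b-\bar a\rangle\ge-C\tau$. The pair in (9) now yields $\sin\psi\le C\tau$, and the pair in (10) excludes $\cos\psi<0$. Hence
$$
\|\xi(\phi(y))-\xi(y)\|\le C\tau .
$$

Write $\xi(y)=(\xi_0,\xi_1)\in\mathbb R\times\mathbb R^d$. Since $y=\xi_1/\xi_0$ and $\xi_0\asymp(1+\|y\|)^{-1}$, we obtain (2). For $\|y\|\ge1$, we have $\|\xi_1\|\ge1/\sqrt2$. The identities $y/\|y\|=\xi_1/\|\xi_1\|$ and $1/\|y\|=\xi_0/\|\xi_1\|$ then give (3). ∎

## 4 Discussion

Our lower bounds concern the worst-located point. They do not prevent the rest of the sample from being recovered: by Proposition 1, under (1) the points in any fixed ball are located to within $n^{-2+\eta}$, whatever the value of $\alpha$.

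The assumption $d\ge2$ is essential. On the line, moving the outermost point outward never changes its ranking of the others. The argument of Section 3.2 then shows that no estimator is consistent under (1), for any $\alpha>0$.

Two questions remain open.

- For $\alpha>1$, can the factor $n^\eta$ be removed from Theorem 2?
- Does consistency hold in Theorem 3(a) when $p=1/2$?
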